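# Designed Data Give Two-Layer Convolutional Networks Any Learning-Rate Curve Below the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Test error can dip twice as the learning rate grows, and a recent study traces the second dip to steps too large for the gradient-flow solution to be stable. We ask which curves remain possible without such steps. We study two-layer convolutional networks with SiLU, GELU or softplus activation, a fixed readout and Gaussian μP initialization. For any Lipschitz curve with values in $[0,1]$, we design training and test data on which the normalized risk of the interpolant reached by full-batch gradient descent follows that curve to any given accuracy. This holds with high probability at every width. Throughout training, the learning rate times the Hessian norm stays below any prescribed $\delta$. With a budget $T\ge C\delta^{-1}\log(2/\delta)$, a dataset of $O(\delta T)$ examples produces $e^{\Omega(\delta T)}$ dips of constant depth. A general upper bound shows that this exponent has the right order when the initial loss and the risk gradient are polynomially bounded.

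## 1 Introduction

Anonymous (2027), henceforth the source paper, sweep the learning rate $\eta$ of gradient descent (GD) and find an early-stopping minimum, a plateau, and a second minimum at which the network interpolates. They list large steps among the necessary conditions for the second minimum. It opens above the edge $\eta_c=2/\Lambda_F$, where $\Lambda_F$ is the sharpness of the interpolant reached by gradient flow (GF).

Below the edge, their Theorem B.2(i)(a) keeps the GD endpoint within $O(\kappa\eta)$ of the GF endpoint, where $\kappa$ bounds the second derivative of the GF limit map. In experiments the curve is flat all the way to $\eta_c$. It is natural to hope for a theorem that gives flatness, or at least few dips, from stability alone.

We show that there is no such theorem. We make three **contributions**:

- **Any curve, with stable steps.** For a two-layer convolutional network with smooth activation and fixed readout, designed data realize any Lipschitz risk curve on rates at most an arbitrarily small fraction of $\eta_c$ (Theorem 2.1).
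- **The number of dips.** With $T$ steps and $\eta\|\nabla^2\mathcal L\|\le\delta$, there can be $e^{\Theta(\delta T)}$ dips and no more, under the conditions stated in the abstract (Theorem 4.1).
- **Limits of the stability account.** In our examples $\kappa$ can be exponential in the dimension, and the final kernel spectrum barely depends on the rate (Section 5).

### 1.1 Related work

Chen et al. (2021) prescribe the ascents and descents of the risk of linear regression as the dimension grows. Our question is the analogue of theirs for the learning rate, with the values of the curve also prescribed. Intricate dependence on hyperparameters or initialization is known at large steps (Sohl-Dickstein, 2024; Liang & Montúfar, 2025). Agarwal et al. (2021, App. E.4) build a smooth objective that only a particular *schedule* unlocks. We vary one constant rate, and every step is stable.

The closest result below the edge is by Elkabetz & Cohen (2021). They bound the distance between GD and GF exponentially in the accumulated negative curvature, and give a smooth objective on which exponential dependence is needed. Our upper bound is the same Grönwall argument. What we add is control of the whole risk curve of the limit, for a randomly initialized network.

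Our construction borrows frequency doubling from Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013), and sequential escape from saddles from Du et al. (2017). It reads off the rate through a finite-step geometric sum, like the one in Proposition B.7(b) of the source paper. Abbe & Sandon (2020) make gradient methods compute by designing the architecture and the initialization. We design only the data.

## 2 Setup and the Phenomenon

### 2.1 Setup

An input $x=(x^{(1)},\dots,x^{(10)})$ consists of ten patches in $\mathbb R^d$. The network of width $w$ is

$$f_W(x)=\frac1w\sum_{j=1}^w\Big[\sum_{l=1}^{5}\phi(\langle W_j,x^{(l)}\rangle)-\sum_{l=6}^{10}\phi(\langle W_j,x^{(l)}\rangle)\Big],\qquad W_j\sim\mathcal N(0,I_d)\text{ i.i.d. at initialization}.$$

The activation is smooth, has bounded $\phi''$, and satisfies $\phi''(0)>0$ and $\phi(t)-\phi(-t)=t$. SiLU, GELU and softplus qualify.

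Labels come from a teacher $f_*$ of the same form, and $Y=\max_i|f_*(x_i)|$ is their scale. The loss and the risk are

$$\mathcal L=\frac1{2n}\sum_{i=1}^n(f_W(x_i)-f_*(x_i))^2,\qquad \mathcal R=(f_W(x_{\rm test})-f_*(x_{\rm test}))^2 .$$

We run full-batch GD at a constant rate $\eta$ on the parameters $W/\sqrt w$, which is μP (Yang & Hu, 2021). Hessians and the tangent kernel $K$ refer to these parameters. Constants $C$ depend only on $\phi$.

### 2.2 Multiple descent in the learning rate

**Theorem 2.1 (Any curve).** *Let $g:[0,1]\to[0,1]$ be $B$-Lipschitz and let $\delta,\varepsilon\in(0,1)$. There are a training set with $n,d\le C(1+B)/(\delta\varepsilon^2)$, a test input, a width-one teacher and a rate $\bar\eta>0$ with the following property. For every width, with probability at least $1-\varepsilon$, all $\eta\in(0,\bar\eta]$ simultaneously satisfy:*

- *(a)* Stable steps. *On every segment between consecutive iterates, $\bar\eta\|\nabla^2\mathcal L\|_{\rm op}\le\delta$. The loss never increases, and GD converges to an interpolant. Moreover $\bar\eta\le\delta\eta_c/2$.*
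- *(b)* Prescribed risk. *If $\delta T\eta/\bar\eta\ge C\log\frac{2(1+B)}{\delta\varepsilon}$, including $T=\infty$, then*
$$\mathcal L(W_T)\le\varepsilon Y^2,\qquad |\mathcal R(W_T)-Y^2g(\eta/\bar\eta)|\le\varepsilon Y^2 .$$
- *(c)* Fixed spectrum. *For these $T$, the ordered eigenvalues of $\bar\eta K/n$ are within $\varepsilon$ of numbers that do not depend on $\eta$, $T$ or $w$.*

*The training set depends on $g$ only through $B$. The test input has smaller norm than the largest training input.*

If the test input may be rare and large, training and test data can share one distribution.

**Corollary 2.2.** *For the same $g,\delta,\varepsilon$ there are a finitely supported input distribution and a sample size such that, for every width, (a) and (b) hold for the population risk with probability at least $1-3\varepsilon$ over the i.i.d. training set and the initialization.*

**Question 1:** How can stable steps have so large an effect? (Section 3)

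**Question 2:** How much training does each dip cost? (Section 4)

**Question 3:** What remains of the necessary conditions? (Section 5)

## 3 How can stable steps create a dip?

Near the origin, the ten patches can encode a linear form plus a few signed squares of the weights. We therefore design a quadratic model, trained from zero with step $h\propto\eta$, and then embed it in the network.

Fix $N\ge2$ and a set $S\subseteq\{1,\dots,N\}$ containing $1$. We require that, with each $m\ge2$, the set contain the *parents* $m^-=\lfloor m/2\rfloor$ and $m^+=\lceil m/2\rceil$. The parameters are $\theta=(z,u,s)$, with $z\in\mathbb C^S$ and $u\in\mathbb R$. Every example except the first has its own real slack coordinate $s_i$. Let $\nu=N^{-A}$ for a large constant $A$.

| Example | Output $Q_i(\theta)$ | Target |
|---|---|---|
| sensor | $u+\nu^2(\operatorname{Re}z_1+u\operatorname{Im}z_1)$ | $1$ |
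| modulus, $m\in S$ | $\lvert z_m\rvert^2/\sqrt2+\nu s_i$ | $1/\sqrt2$ |
| real product, $m\in S\setminus\{1\}$ | $\frac1{10}\operatorname{Re}(z_m-z_{m^-}z_{m^+})+\nu s_i$ | $0$ |
| imaginary product, $m\in S\setminus\{1\}$ | $\frac1{10}\operatorname{Im}(z_m-z_{m^-}z_{m^+})+\nu s_i$ | $0$ |

Thus $n=3|S|-1$ and $d=5|S|-1$. Training proceeds in four steps.

❶ **The sensor turns the step size into an angle.** While $u$ is being fitted, it pushes $z_1$ slightly off the origin, in the direction
$$\omega(h)=\arctan\frac{1-h}{3-h}.$$

❷ **Instability at the origin magnifies the push.** The modulus example drives $z_1$ to the unit circle along that direction. This uses negative curvature and needs no large step.

❸ **Products multiply the angle.** Each $z_m$ is seeded by its parents and magnified in turn. After $O(\log N)$ generations, $z_m\approx e^{im\omega(h)}$ for all $m\in S$.

❹ **The slack freezes the outcome.** It keeps the kernel invertible, so fitting the remaining residual barely moves the weights.

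The trained weights are thus Fourier features of the learning rate. One test input reads out any trigonometric polynomial in them.

## 4 How many dips fit into a budget?

A curve has *$J$ dips of depth $\Delta$* if there are rates $\eta_0<\dots<\eta_{2J}$ such that its value at each odd-indexed rate is at least $\Delta$ below its values at both neighbours.

**Theorem 4.1 (Exponentially many dips).**

- *(a)* Lower bound. *Let $\delta\in(0,1)$ and $T\ge C\delta^{-1}\log(2/\delta)$. There are a training set with $n,d\le C\delta T$, a test input, a teacher and a rate $\bar\eta$ such that, for every width, the following holds with probability at least $0.99$. Theorem 2.1(a) holds, and the risk on $[\bar\eta/2,\bar\eta]$ has at least $e^{\delta T/C}$ dips of depth $Y^2/2$. This is true at budget $T$, at every larger budget, and in the limit.*
- *(b)* Upper bound. *Let $\mathcal L\ge0$ be any $C^2$ loss and $\mathcal R$ any $C^1$ risk, and let $\mathcal L_0$ be the initial loss. For all $\eta\in[\bar\eta/2,\bar\eta]$, suppose that $\|\nabla^2\mathcal L\|_{\rm op}\le\Lambda$ along the first $T$ steps and that $\|\nabla\mathcal R\|\le G$ at the $T$-th iterate. If $\delta=\bar\eta\Lambda\le1$, the number of dips of depth $\Delta$ on that interval at budget $T$ is at most*
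$$\frac G\Delta\sqrt{\frac{\mathcal L_0}{\Lambda}}\;e^{\delta T}.$$

*For the example in (a), the factor in front of $e^{\delta T}$ is at most $C\sqrt{\delta T}$.*

## 5 Implications for the necessary conditions and for tuning

**Large steps are not necessary.** Choosing $g$ with two minima gives two interpolating dips, both as far below $\eta_c$ as we wish. The source paper's other two conditions hold in our example: features are learned, and the data leave the function undetermined.

**The constant $\kappa$ can be exponentially large.** Their formal Theorem B.2 is not contradicted. But in the example of Theorem 4.1(a), rescaled so that the Hessian norm is $O(1)$, any $\kappa$ for which their displacement bound holds is $2^{\Omega(d)}$ (App. B.6).

**Spectra and sweeps can miss the dips.** By Theorem 2.1(c), the final kernel spectrum is almost the same at good and bad rates. Moreover, any fixed grid of $J$ rates in $[\bar\eta/2,\bar\eta]$ leaves a gap. Let $g=1$ except for a tent reaching $0$ in that gap, so that $B=O(J)$. At a budget of $O(\delta^{-1}\log(2J/\delta))$ steps, every grid point then has risk near $Y^2$, while the best rate has risk near $0$.

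## 6 Discussion and Limitations

A ceiling on positive curvature does not restrict the shape of the learning-rate curve. Negative curvature can magnify the small discretization error of stable GD until it selects the interpolant. A proof that the plateau is flat needs an assumption that excludes this.

**Limitations.** The data are worst-case and finely tuned, so the results do not suggest that typical sweeps are irregular. The weights travel far compared with their initial size, and the nonlinearity is used only in its nearly quadratic range. The network is convolutional with a fixed readout; we do not treat ReLU or fully connected networks. The two bounds in Theorem 4.1 have different constants in the exponent.

## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338, 2021.

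Anonymous. Double descent in learning rate in the feature learning regime. Under review at ICLR, 2027.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

O. Elkabetz and N. Cohen. Continuous vs. discrete optimization of deep neural networks. arXiv:2107.06608, 2021.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 2013.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. Preprint, 2025.

J. Sohl-Dickstein. The boundary of neural network trainability is fractal. Preprint, 2024.

G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

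## A Appendix

Section B.1 embeds the quadratic model in the network. Sections B.2 and B.3 solve the model, and Section B.4 transfers the solution to the network. Sections B.5 and B.6 prove the theorems.

## B Theory and Proofs

### B.1 Setting and notation

A product of two coordinates is a difference of two squares. Hence each output in Section 3 has the form
$$Q(\theta)=\langle v_0,\theta\rangle+\langle v_1,\theta\rangle^2+\langle v_2,\theta\rangle^2-\langle v_3,\theta\rangle^2-\langle v_4,\theta\rangle^2$$
with bounded vectors $v_l$. We choose $v_1,\dots,v_4$ supported on the coordinates of the quadratic part, and of norm $O(\nu)$ for the sensor. For small $a,\alpha>0$, put $Y=\phi''(0)a^2$ and encode $Q$ as the input
$$x=\alpha\,(Yv_0,\ av_1,-av_1,\ av_2,-av_2,\ -Yv_0,\ av_3,-av_3,\ av_4,-av_4).$$

Let $\theta_j=\alpha W_j$ and $\psi(t)=(\phi(t)+\phi(-t)-2\phi(0))/\phi''(0)$. Then
$$f_W(x)=\frac Yw\sum_jF(\theta_j),$$
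where $F$ is $Q$ with each square $t^2$ replaced by $a^{-2}\psi(at)$. This replacement and its derivative vanish at $0$, and its second derivative is bounded uniformly in $a$. It tends to $t^2$ in $C^2$ on compact sets as $a\to0$. Linear forms are encoded exactly.

The teacher has the single filter $\theta_*/\alpha$, where $\theta_*$ has $z_m=(-1)^m$, $u=1+\nu^2$ and $s=0$. The values $Q_i(\theta_*)$ are exactly the targets, so the rescaled labels $F_i(\theta_*)$ tend to the targets as $a\to0$. The sensor's rescaled label is exactly $1$. Hence $Y$ is the largest label for small $a$.

For $\Theta=(\theta_j)_{j\le w}$ we use the norm $\|\Theta\|^2=\frac1w\sum_j|\theta_j|^2$, and we identify $\theta$ with $(\theta,\dots,\theta)$. Define
$$r_i(\Theta)=\frac1w\sum_jF_i(\theta_j)-F_i(\theta_*),\qquad \ell=\frac12\sum_i\pi_ir_i^2 .$$
The weights $\pi_i$ equal $1$ except in the proof of Corollary 2.2.

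Training is GD on $\ell$ in this norm, with step $h=\eta Y^2\alpha^2/n$. If $\mathsf J$ is the Jacobian of $r$, then $\eta\nabla^2\mathcal L=h\nabla^2\ell$ and, for unit weights, $\eta K/n=h\mathsf J\mathsf J^*$. Let $\mathcal U$ be the convex set of $\Theta$ within distance $1$ of some $\theta\in[-3,3]^d$. Until $A$ is fixed in Lemma B.3, constants do not depend on $A$.

**Lemma B.1.** *There is a constant $\Lambda\ge100$ such that on $\mathcal U$, for all $S$, $w$, $a\le1$, $\pi_i\in[\frac12,2]$ and small $\nu$,*
$$\|\mathsf J\|\le C,\qquad\|\mathsf J(\Theta)-\mathsf J(\Theta')\|\le C\|\Theta-\Theta'\|,\qquad\|\nabla^2\ell\|\le\Lambda,\qquad\|\nabla\ell\|^2\ge\nu^2\ell .$$

*Proof.* Each example uses at most ten coordinates, and each coordinate occurs in at most ten examples. Each $F_i$ has a globally bounded Hessian. So on $\mathcal U$, each $r_i$ and its gradient are bounded, and that gradient is $C$-Lipschitz. Summing with bounded overlap gives the first two bounds.

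The Hessian of $\ell$ is $\mathsf J^*\operatorname{diag}(\pi)\mathsf J$ plus the operator that multiplies neuron $j$ by $\sum_i\pi_ir_i\nabla^2F_i(\theta_j)$. Bounded overlap bounds this too.

Finally, average $\nabla\ell$ over neurons. Its $s_i$-component is $\nu\pi_ir_i$. Its $u$-component is $(1+O(\nu^2))\pi_ir_i$, with $i$ the sensor. Hence $\|\nabla\ell\|^2\ge\nu^2\sum_i\pi_i^2r_i^2\ge\nu^2\ell$. ∎

### B.2 The product chain

Without the sensor and the slack, the loss of the quadratic model is
$$E(z)=\frac14\sum_{m\in S}(|z_m|^2-1)^2+\frac c2\sum_{m\in S\setminus\{1\}}|z_m-z_{m^-}z_{m^+}|^2,\qquad c=\frac1{100}.$$
For $\|z\|_\infty,\|z'\|_\infty\le2$, bounded overlap gives
$$\|\nabla^2E(z)\|\le\Lambda,\qquad\|\nabla^2E(z)-\nabla^2E(z')\|\le C\|z-z'\|_\infty,\tag{1}$$
after enlarging $\Lambda$. From now on $0<h\le1/\Lambda$. The Hessian $\nabla^2E(0)$ acts as $-1$ on $z_1$ and as $-(1-c)$ on the other coordinates. At every zero of $E$, the Hessian is positive semidefinite.

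Let $\Gamma(z)=z-h\nabla E(z)$. Since $E$ is invariant under conjugation and under $z_m\mapsto e^{im\omega}z_m$, the map $\Gamma$ commutes with both. So the orbit of $b_0e^{i\omega}e_1$ is $(\rho_{m,t}e^{im\omega})_m$, where $\rho_t$ is the real orbit of $b_0e_1$.

For $0<b_0\le1/20$, let $t_1$ be the first time at which $b_0(1+h)^t\ge1/10$. Put $b_t=b_0(1+h)^{\min(t,t_1)}$, and note that $\sum_{t<t_1}hb_t\le b_{t_1}\le0.101$.

**Lemma B.2.** *For all $t$ we have $\rho_t\in[0,1.1]^S$ and $\|\rho_t\|_\infty\le11b_t$. There is $t_2\ge t_1$ with $h(t_2-t_1)\le C\log N$ such that $\|\rho_t-\mathbf 1\|_\infty\le(1-h)^{t-t_2}$ for all $t\ge t_2$.*

*Proof.* The update is $\rho_m\leftarrow\rho_m+h[\rho_m(1-\rho_m^2)+cH_m]$, where
$$H_m=\mathbb 1_{m\ge2}(\rho_{m^-}\rho_{m^+}-\rho_m)+\sum_{k}(\rho_k-\rho_m\rho_{m'})\rho_{m'} .$$
The sum runs over the at most four ways in which $m$ is a parent of some $k\in S$. Here $m'$ is the other parent, and $k=2m$ counts twice.

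*Invariant ranges.* On $[0,1.1]^S$, the bracket lies between
$$\rho_m(0.94-\rho_m^2)+c\,\mathbb 1_{m\ge2}\,\rho_{m^-}\rho_{m^+}\qquad\text{and}\qquad\rho_m(1-\rho_m^2)+0.07.\tag{2}$$
Both resulting bounds on the update increase with $\rho_m$. Evaluating them at $0$, $0.9$ and $1.1$ shows that the box is invariant, and that a coordinate which reaches $0.9$ never falls below it.

*Escape.* Let $M_t=\|\rho_t\|_\infty$. Since $H_m\le5M_t^2$, we have $M_{t+1}\le(1+h)M_te^{5chM_t}$. Induction gives $M_t\le2b_t$ for $t\le t_1$, and afterwards $M_t\le1.1\le11b_t$. For $t<t_1$,
$$\rho_{1,t+1}\ge\rho_{1,t}\big(1+h-h(1+4c)M_t^2\big)\ge(1+h)(1-8hb_t^2)\rho_{1,t}.$$
Hence $\rho_{1,t_1}\ge b_{t_1}(1-8b_{t_1}^2)\ge1/20$.

*Propagation.* By (2), after $t_1$ the coordinate $\rho_1$ gains at least $h/200$ per step until it reaches $0.9$. The same holds for any coordinate whose parents have reached $0.9$. There are at most $1+\lceil\log_2N\rceil$ generations. So all coordinates lie in $[0.9,1.1]$ by some time $t_2$ as in the statement.

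*Contraction.* In that range, $\rho_m(1-\rho_m^2)=-(\rho_m-1)\rho_m(1+\rho_m)$ with $\rho_m(1+\rho_m)\in[1.71,2.31]$. Also $|H_m|\le17\|\rho-\mathbf 1\|_\infty$. So $\|\rho-\mathbf 1\|_\infty$ contracts by at least the factor $1-1.71h+0.17h\le1-h$. ∎

### B.3 The sensor selects the angle

Let $\theta^\infty(h)$ have $z_m=e^{im\omega(h)}$, $u=1$ and $s=0$.

**Lemma B.3.** *Let $\nu=N^{-A}$ with $A$ a sufficiently large constant. Run GD on the quadratic model with unit weights from $\theta=0$. There is a time $t_3$ with $ht_3\le C\log(1/\nu)$ such that all coordinates stay in $[-2,2]$ up to $t_3$, and at that time*
$$|\theta_{t_3}-\theta^\infty(h)|\le C\sqrt N\,\nu^{1/2},\qquad|r|\le C\sqrt N\,\nu^{3/2}.$$

*Proof.* Define
$$\bar u_t=1-(1-h)^t,\qquad q_t=(1-h)^t(1+i\bar u_t),\qquad\gamma_t=\sum_{t'\ge t}h(1+h)^{t-t'-1}q_{t'} .$$
Then $|\gamma_t|\le1$ and $(1+h)\gamma_t=hq_t+\gamma_{t+1}$. Summing two geometric series gives
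$$\gamma_0=\frac{1+i}2-\frac i{3-h}=\frac12\Big(1+i\,\frac{1-h}{3-h}\Big).$$
Thus $\arg\gamma_0=\omega(h)$ and $|\gamma_0|\ge1/2$.

Let $z_t^*$ be the $\Gamma$-orbit of $\nu^2\gamma_0e_1$, and apply Lemma B.2 with $b_0=\nu^2|\gamma_0|$. Set $t_3=t_2+\lceil2h^{-1}\log(1/\nu)\rceil$ and $\tau=ht_3$. Then $1\le\tau\le C\log(1/\nu)$.

Put $\tilde z_t=z_t+\nu^2\gamma_te_1$ and $D_t=|\tilde z_t-z_t^*|$, so that $D_0=0$. We prove by induction that
$$D_t\le\nu^{3/2}b_t\qquad(t\le t_3).\tag{3}$$
Assume (3) up to time $t$. Since $b_0\ge\nu^2/2$, we have $\|z_{t'}\|_\infty\le\min(2,Cb_{t'})$ for $t'\le t$, and likewise for $\tilde z_{t'}$.

*Sensor.* While $|u|\le2$, its update is
$$u_{t+1}-\bar u_{t+1}=(1-h)(u_t-\bar u_t)+O(h\nu^2b_t).$$
As $b_t$ is nondecreasing, $|u_t-\bar u_t|\le C\nu^2b_t$, which in turn keeps $|u|\le2$. The sensor residual is therefore $-(1-h)^t+O(\nu^2b_t)$. Its contribution to the update of $z_1$ is $h\nu^2(q_t+O(\nu^2b_t))$.

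*Slack.* Let $r_i^0(z)$ be a modulus or product residual without its slack, and let $\sigma_i=\nu s_i$. Then $\sigma_i\leftarrow(1-h\nu^2)\sigma_i-h\nu^2r_i^0(z)$, so
$$|\sigma_{i,t}|\le\nu^2\tau\max_{t'<t}|r_i^0(z_{t'})| .$$
For product examples, $|r_i^0|\le Cb_t$ and $|\nabla r_i^0|\le C$. For modulus examples, $|r_i^0|\le C$ and $|\nabla r_i^0|\le Cb_t$. So the slack term $-h\sum_i\sigma_i\nabla r_i^0$ changes each coordinate of $z$ by $O(h\nu^2\tau b_t)$.

*One step.* These estimates and the recursion for $\gamma_t$ give, coordinatewise,
$$\tilde z_{t+1}=\Gamma(z_t)+(1+h)\nu^2\gamma_te_1+O(h\nu^2\tau b_t)=\Gamma(\tilde z_t)+O(h\nu^2\tau b_t).$$
The last equality uses (1) and the fact that $D\Gamma(0)$ multiplies $z_1$ by $1+h$.

On the segment from $\tilde z_t$ to $z_t^*$, (1) and Lemma B.2 give $\nabla^2E\succeq-\lambda_tI$, where
$$\lambda_t=\begin{cases}1+Cb_t,&t<t_1,\\ C,&t_1\le t<t_2,\\ C\big((1-h)^{t-t_2}+\nu^{3/2}\big),&t\ge t_2.\end{cases}$$
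Since also $h\nabla^2E\preceq I$, we obtain
$$D_{t+1}\le(1+h\lambda_t)D_t+C\sqrt N\,h\nu^2\tau b_t .$$

Divide by $b_{t+1}$. For $t<t_1$ this cancels the leading $1$ in $\lambda_t$, because $b_{t+1}=(1+h)b_t$. The remaining terms $h\lambda_t$ sum to at most $C\log N+C\nu^{3/2}\tau\le C\log N$. Therefore
$$D_{t+1}/b_{t+1}\le N^C\nu^2\tau^2 .$$
For $A$ large, the right side is at most $\nu^{3/2}$ for every $N\ge2$. This closes the induction.

At time $t_3$ we have $\|\rho-\mathbf 1\|_\infty\le\nu^2$. Hence
$$|z_m-e^{im\omega(h)}|\le C\nu^{3/2},\qquad|u-1|\le C\nu^2,\qquad|\sigma_i|\le C\nu^2\tau,\qquad|s_i|\le C\nu\tau .$$
The bound on $s_i$ also holds at all earlier times. Since $n,d\le5N$, the claims follow. ∎

We fix $A$ large enough that, in addition, every bound $C\sqrt N\nu^{1/2}$ below is at most $1/(4N)$.

### B.4 From the model to the network

**Proposition B.4.** *Fix $N$, $S$ and $\varepsilon\in(0,1)$. Let $a$, $\alpha$ and $\max_i|\pi_i-1|$ be sufficiently small, independently of $w$. With probability at least $1-\varepsilon$, the following hold for all $h\in(0,1/\Lambda]$. The iterates stay in $\mathcal U$, the loss never increases, and GD converges to an interpolant. Whenever $ht\ge C\log N$,*
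$$\|\Theta_t-\theta^\infty(h)\|\le1/N,\qquad|r(\Theta_t)|\le1/N .$$
*GF also converges to an interpolant in $\mathcal U$.*

*Proof.* By Markov's inequality, $\|\Theta_0\|^2\le\alpha^2d/\varepsilon$ with probability at least $1-\varepsilon$. We work on this event.

Let $\xi$ be the largest difference, over $\theta\in[-3,3]^d$, between $\nabla\ell(\theta)$ and the gradient of the quadratic model. It does not depend on $w$, and it tends to $0$ with $a$ and $\max_i|\pi_i-1|$. While $\|\Theta_t-\theta_t\|\le1$, Lemma B.1 gives
$$\|\Theta_{t+1}-\theta_{t+1}\|\le(1+h\Lambda)\|\Theta_t-\theta_t\|+h\xi .$$
So up to $t_3$ the distance is at most $e^{\Lambda\tau}(\|\Theta_0\|+\tau\xi)$. This is arbitrarily small, uniformly in $h$ and $w$. The residuals are then arbitrarily close as well. Hence the two bounds of Lemma B.3 hold for $\Theta_{t_3}$, with a larger constant.

After $t_3$ we use the standard path-length argument for a Polyak–Łojasiewicz inequality. Suppose $\Theta_t$ is within $1/2$ of $\theta^\infty(h)$ and $\ell_t\le\ell_{t_3}$. The next step has length at most $C\sqrt{\ell_{t_3}}\le1/2$, so it stays in $\mathcal U$. The descent lemma and Lemma B.1 give
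$$\ell_t-\ell_{t+1}\ge\tfrac h2\|\nabla\ell_t\|^2\ge\tfrac{h\nu}2\|\nabla\ell_t\|\sqrt{\ell_t}.$$
It follows that
$$\ell_{t+1}\le(1-h\nu^2/2)\,\ell_t,\qquad h\|\nabla\ell_t\|\le\frac4\nu\big(\sqrt{\ell_t}-\sqrt{\ell_{t+1}}\big).$$
The remaining path therefore has length at most $4\sqrt{\ell_{t_3}}/\nu\le C\sqrt N\nu^{1/2}$. By induction it never leaves the ball of radius $1/N$ about $\theta^\infty(h)$, and it converges to a zero of $\ell$. Before $t_3$, monotonicity of the loss follows from $h\Lambda\le1$.

At each finite time, GF is the limit of GD as $h\to0$. So it stays in the closed set $\mathcal U$, where $\|\nabla\ell\|^2\ge\nu^2\ell$ gives it finite length and zero limiting loss. ∎

### B.5 Proof of Theorem 2.1 and Corollary 2.2

Let $\bar\eta$ correspond to $\bar h=\delta/\Lambda$. Part (a) follows from Proposition B.4 and Lemma B.1. In particular, the Hessian bound at the GF limit gives $\bar\eta\le\delta\eta_c/2$.

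*Part (b).* On $[0,1/100]$,
$$\omega'(h)=-\frac2{(3-h)^2+(1-h)^2}\in\Big[-\frac14,-\frac15\Big].\tag{4}$$
Define $\chi(\omega(h))=\sqrt{g(h/\bar h)}$ for $h\in[0,\bar h]$. Extend $\chi$ linearly to the value $0$ at $\pm\pi$, and then periodically. It takes values in $[0,1]$ and is $\frac12$-Hölder with constant $C\sqrt{(1+B)/\delta}$.

Let $P(\omega)=c_0+\operatorname{Re}\sum_{m=1}^Nc_me^{im\omega}$ be its Fejér mean. The Fejér kernel is nonnegative, has unit mass, and is at most $C\min(N,1/(Nt^2))$. Therefore
$$0\le P\le1,\qquad\|P-\chi\|_\infty\le C\sqrt{\frac{1+B}{\delta N}} .$$
Take $S=\{1,\dots,N\}$ with $N=\lceil C(1+B)/(\delta\varepsilon^2)\rceil$, so that this error and $2/N$ are at most $\varepsilon/10$.

Let the test input encode the linear form $c_0u+\operatorname{Re}\sum_mc_mz_m$. By Parseval's identity, this form has norm at most $\sqrt2$. So the test input has norm $O(\alpha a^2)$, while the modulus inputs have norm of order $\alpha a$.

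The teacher's rescaled test output is $P(\pi)+c_0\nu^2$. For $hT\ge C\log N$, Proposition B.4 gives
$$\Big|\frac{f_{W_T}(x_{\rm test})-f_*(x_{\rm test})}Y-\big(P(\omega(h))-P(\pi)\big)\Big|\le\frac2N.\tag{5}$$
The rescaled test error is thus within $0.3\varepsilon$ of $\sqrt{g(\eta/\bar\eta)}$, and its square is within $0.7\varepsilon$ of $g(\eta/\bar\eta)$. The training error is at most $Y^2/N^2$. Since $hT=\delta T\eta/(\Lambda\bar\eta)$, this proves (b).

*Part (c).* By Lemma B.1, for small $a$ the Jacobian $\mathsf J(\Theta_T)$ is within $C/N$ of the Jacobian of the quadratic model at $\theta^\infty(h)$ with $\nu$ set to zero. The nonzero squared singular values of the latter are $1$, from the sensor, and the nonzero eigenvalues of $\nabla^2E$ at $(e^{im\omega})_m$. By rotation invariance these do not depend on $\omega$. Weyl's inequality gives (c), after enlarging the constant in $N$. ∎

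*Proof of Corollary 2.2.* For a sample size $n'$, put mass $p_0=\varepsilon/n'$ on $x_{\rm test}/\sqrt{p_0}$, and spread the rest evenly over $x_1,\dots,x_n$. The rare input is drawn with probability at most $\varepsilon$.

Otherwise the loss is $\ell$ with $\pi_i$ equal to $n$ times the empirical frequency of $x_i$. For large $n'$, these weights are close enough to $1$ for Proposition B.4 with probability at least $1-\varepsilon$.

Both networks are linear in the scale of $x_{\rm test}$. So the population risk equals the previous $\mathcal R$ plus at most $Y^2/N^2\le0.3\varepsilon Y^2$. ∎

### B.6 Proof of Theorem 4.1

*(a)* Take $k=\lfloor\delta T/C_1\rfloor$ for a large constant $C_1$, and let
$$N=2^k,\qquad S=\{1,2,4,\dots,N\},\qquad\bar h=\delta/\Lambda,\qquad\varepsilon=0.01 .$$
Then $n,d\le5(k+1)$, and $hT\ge C\log N$ for all $h\in[\bar h/2,\bar h]$.

Use the test form $(u-\operatorname{Re}z_N)/2$, for which $P(\omega)=\sin^2(N\omega/2)$ and $P(\pi)=0$. By (5), $\mathcal R/Y^2$ is within $C/N\le1/4$ of $\sin^4(N\omega(h)/2)$, at budget $T$ and at all later times.

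By (4), $N\omega(h)$ sweeps an interval of length at least $N\delta/(10\Lambda)$. This gives at least $N\delta/(20\pi\Lambda)-2$ dips of depth $Y^2/2$. When $\delta T\ge C\log(2/\delta)$, that number is at least $2^{k/2}\ge e^{\delta T/C}$.

*(b)* Write $\theta_t$ for the iterates and $\dot\theta_t=\partial\theta_t/\partial\eta$. Then
$$\dot\theta_0=0,\qquad\dot\theta_{t+1}=(I-\eta\nabla^2\mathcal L(\theta_t))\dot\theta_t-\nabla\mathcal L(\theta_t).$$
The descent lemma gives $\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le2\mathcal L_0/\eta$. By Cauchy–Schwarz,
$$\|\dot\theta_T\|\le\sum_{t<T}(1+\delta)^{T-1-t}\|\nabla\mathcal L(\theta_t)\|\le e^{\delta T}\sqrt{\frac{\mathcal L_0}{\delta\eta}} .$$
Integrating over $\eta$, the total variation of the risk is at most $2Ge^{\delta T}\sqrt{\mathcal L_0/\Lambda}$. Each dip uses at least $2\Delta$ of it.

The prefactor is unchanged by rescaling the parameters, the loss or the risk. In the units of B.1, the example in (a) has $G\le C$, $\Delta=1/2$ and initial loss at most $Ck$. So its prefactor is at most $C\sqrt{\delta T}$. ∎

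*The size of $\kappa$.* In the example of (a), use (4) to choose $h\le5\pi/N$ with $N(\omega(0)-\omega(h))=\pi$. For large $N$, the GD limits at step $h$ and at a sufficiently small step $h'$ are at distance at least $1$, because their $z_N$-coordinates are nearly opposite.

Both runs satisfy $h\|\nabla^2\ell\|\le1$. The source paper's bound would therefore place them within $\kappa h\,\ell(\Theta_0)$ and $\kappa h'\ell(\Theta_0)$ of the GF limit. Letting $h'\to0$ gives $\kappa\ge N/(Ck)=2^{\Omega(d)}$.
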